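# Near-Optimal Sketches for Every Decomposable Measure on Weighted Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted Jaccard similarity of $x$ and $y$ is built from the sums $\sum_a\min(x_a,y_a)$ and $\sum_a\max(x_a,y_a)$, and it has short sketches. Many other ways of comparing weighted sets have the same form $\sum_a\varphi(x_a,y_a)$. The sketch size they require has been known only for special families of $\varphi$.

We determine this size for every nonnegative $\varphi$ with $\varphi(0,0)=0$ and every approximation factor, up to polylogarithmic factors and an arbitrarily small constant change in the approximation factor. The answer is given by shortest paths in a graph on the possible weights. Our sketch extends the randomized rounding of Haeupler, Manasse and Talwar. It rounds the weighted set of costs $\varphi(x_a,y_a)$, although neither party holds that set.

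The same method gives the one-pass turnstile space of every nonnegative sum of functions of frequencies, including the nearly periodic functions left open by earlier zero-one laws. We also prove that a decomposable dissimilarity has constant-size, constant-factor sketches exactly when it is within a constant factor of a squared Hilbert distance. As an application, approximating the Kullback–Leibler divergence of $n$ weights in $\{1,\dots,M\}$ within a fixed factor $D>1$ takes $\min(n,M^{1/D})$ bits, up to polylogarithmic factors.

## 1 Introduction

A system that looks for similar documents rarely compares the documents themselves. It computes a short sketch of each one, without reference to the others, and compares the sketches. Min-wise sampling [10] does this for the Jaccard similarity of sets, and consistent weighted sampling [24, 20] does it when elements carry weights. Haeupler, Manasse and Talwar [17] gave a particularly simple treatment of weights: scale them, round them randomly to a small unweighted set, and sketch that set.

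Their reduction is tailored to Jaccard similarity, because rounding commutes with minima and maxima. But once elements have weights there are many reasonable ways to compare them, such as a relative difference, a divergence between term frequencies, or a table of penalties learned from data. One would like to know, for any such choice, how small a sketch can be and how to build it. This is the decomposable case of Guha and Indyk's problem of characterizing the sketchable distances [15; 5, Question 1.1].

In this paper we answer that question, with no assumption of symmetry, monotonicity, continuity or triangle inequality. There turns out to be only one obstacle to a small sketch. If two weights are joined by a chain of cheap comparisons, then many cheap elements can hide which of the two an expensive element has. We measure this obstacle by a shortest path, and give a sketch whose size nearly matches it.

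The generality has a price. We lose polylogarithmic factors, and our dependence on the accuracy is tight only up to a polynomial. For Jaccard similarity itself the specialized sketches remain smaller and faster.

## 2 Background

The universe is $U=\{1,\dots,n\}$. Weights come from a set $\Sigma$ of size $M\ge2$, which contains a default weight $0$ for absent elements. A weighted set is a vector $x\in\Sigma^U$. Our sketch sizes lose only powers of $\log M$, so $\Sigma$ may be a set of floating-point numbers.

We call a pair $e=(u,v)\in\Sigma^2$ a *cell*. A *cost function* is any $\varphi:\Sigma^2\to[0,\infty)$ with $\varphi(0,0)=0$. It defines the *decomposable measure*
$$\Phi(x,y)=\sum_{a\in U}\varphi(x_a,y_a).$$

A sketching scheme computes a left sketch of $x$ and a right sketch of $y$ from a shared random seed. A set that may appear on either side stores both. For $D\ge1$, let $S_D(\varphi,n)$ be the least $s$ such that, for every threshold $r>0$, some scheme with $s$-bit sketches distinguishes
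$$\Phi(x,y)\le r\quad\text{(near)}\qquad\text{from}\qquad\Phi(x,y)>Dr\quad\text{(far)}.$$
The decision uses only the two sketches and the seed, and must be correct with probability at least $2/3$ for each such pair. A numerical estimate is obtained, as usual, by trying a geometric sequence of thresholds.

We will use the rounding of [17]. Give each element an independent uniform hash value $h(a)\in(0,1)$. A nonnegative vector $w$ then becomes the unweighted set
$$\{(a,i):\ i\ge1,\ \ i-1+h(a)<w_a\}.$$
Element $a$ contributes $\lfloor w_a\rfloor$ or $\lceil w_a\rceil$ pairs, and $w_a$ on average. Hence the size of the set has mean $\sum_aw_a$ and variance at most its mean.

Three lines of work come closest to ours.

- Guha, Indyk and McGregor [16] gave conditions on $\varphi$ that force linear space when the weights arrive as a stream of increments. Abdullah et al. [1] sketched the Jensen–Shannon, Hellinger and symmetrized $\chi^2$ divergences when each weight is given whole.
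- For sums $\sum_ag(f_a)$ over the frequencies of a stream, a question raised by Alon, Matias and Szegedy [2], Braverman and Ostrovsky [9] proved a zero-one law for monotone $g$. Braverman, Chestnut, Woodruff and Yang [8] characterized subpolynomial space for all $g$ outside a class they call nearly periodic. Their bounds for the problem ShortLinearCombination are the nearest forerunner of our formula.
- Andoni, Krauthgamer and Razenshteyn [5] showed that constant-size sketching is equivalent to embedding for norms. Their equivalence fails for general metrics [22].

### Other Related Work

Faster weighted min-wise sampling has continued to be studied, for example in [12]. The interactive complexity of permutation-invariant functions has been studied for binary and fixed alphabets [14, 18]. Here the alphabet is large and there is no interaction.

Several of our tools are borrowed. Testing elements against random thresholds is in the spirit of [19, 4], hashing into buckets follows [11], and estimating from cosines of random phases appears in [21, 27]. Lemma 4.1 uses the exponential mechanism [25] as a one-scale substitute for Bourgain's embedding [7]. The lower bound is a weighted form of the Hellinger argument for $\ell_\infty$ in [6]. Theorem 3.3 combines that argument with duality for embeddings [23], as in [3, 5], and with Enflo's inequality [13].

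## 3 Algorithm rationale and design

We first define the quantity that governs the sketch size, and then describe the scheme that attains it. Proofs are deferred to Section 4.

### 3.1 The Cost of Confusing Two Weights

Let $V$ consist of a left copy and a right copy of $\Sigma$. At *scale* $t>0$, join each left vertex $u$ to each right vertex $v$ by an edge of length
$$\sqrt{\frac{\varphi(u,v)}{t}+\frac1n}.$$
The two terms record what one element in this cell uses up: a share of a cost budget $t$, and one of the $n$ places in the universe.

Let $d_t$ be the shortest-path metric on $V$. For cells $e=(u,v)$ and $e'=(u',v')$, put
$$\Delta_t(e,e')=\max\{d_t(u,u'),\,d_t(v,v')\}.$$
Now define
$$K_D(\varphi,n)=\sup\big\{\Delta_t(e,e')^{-2}\ :\ t>0,\ \ \varphi(e)>Dt,\ \ \varphi(e')\le t\big\},$$
where an empty supremum is $0$. Thus $K_D$ is large when an expensive cell lies close to a cheap one.

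We always have $K_D\le n/4$. Since $d_t$ decreases continuously with $t$, it suffices to examine $t=\varphi(e)/D$ for each pair with $\varphi(e)>D\varphi(e')$. So $K_D$ can be computed in time polynomial in $M$.

**Theorem 3.1.** *For every cost function $\varphi$, every $n$, every $D\ge1$ and every $\delta\in(0,1]$,*

1. *(Sketch)* $\ S_{(1+\delta)D}(\varphi,n)=O\big((1+K_D(\varphi,n))\,\delta^{-2}\log^4(nM/\delta)\big)$.
2. *(Lower bound)* $\ S_D(\varphi,n)\ge10^{-4}\,\delta\,K_{(1+\delta)D}(\varphi,n)$.

### 3.2 Sketching and Estimation Scheme

Fix the threshold $r$ and let $k=\lceil100/\delta^2\rceil$. If we could round the vector $w_a=k\varphi(x_a,y_a)/r$, the size of the rounded set would tell near from far. Neither party knows $w$. We therefore sketch enough to test each possible member of the rounded set later.

A *token* is a pair $\tau=(a,i)$ with $a\in U$ and $1\le i\le2k$. Its scale is
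$$t_\tau=(i-1+h(a))\,r/k.$$
The token belongs to the rounding of $w$ exactly when $\varphi(x_a,y_a)>t_\tau$.

To make this test possible, we blur each weight over its neighbors at that scale. Put
$$\rho=(1+K_D)^{-1/2},\qquad\beta=\rho^{-1}\ln(8|V|).$$
For $p\in V$, let $F_t(p)\in\mathbb R^V$ be the unit vector proportional to $\big(e^{-\beta d_t(p,z)}\big)_{z\in V}$.

The sketch has $R=O(\log(nM/\delta))$ rows, each with $B=O(\beta^2k\log(nk))$ buckets. For each row $j$ and token $\tau$, the seed independently provides a uniform bucket $b_j(\tau)$ and a standard Gaussian vector $\gamma_{j,\tau}\in\mathbb R^V$. Define the *phase*
$$\theta_{j,\tau}(p)=\langle\gamma_{j,\tau},F_{t_\tau}(p)\rangle.$$
The left sketch reads weights as left vertices, and the right sketch reads them as right vertices.

> **Algorithm 3.1** ComputeSketch($x$)
>
> 1. Set $A[j,b]=0$ for all rows $j$ and buckets $b$.
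> 2. For each token $\tau=(a,i)$ and row $j$, add $\theta_{j,\tau}(x_a)$ to $A[j,b_j(\tau)]$.
> 3. Output every entry modulo $1$, rounded to the nearest multiple of $1/256$.

> **Algorithm 3.2** Compare($A,A'$)
>
> 1. For each token $\tau$ and each cell $(u,v)$ with $\varphi(u,v)\le t_\tau$, compute the score
> $$\frac1R\sum_{j=1}^R\cos2\pi\big(A[j,b_j(\tau)]-A'[j,b_j(\tau)]-\theta_{j,\tau}(u)+\theta_{j,\tau}(v)\big).$$
> 2. Flag $\tau$ if all its scores are below $1/2$.
> 3. Output "far" if more than $(1+\delta/2)k$ tokens are flagged, and "near" otherwise.

A token is flagged when no cheap cell explains its buckets. Noise from other tokens can only lower an expected score, so we need to control the noise only for near pairs.

### 3.3 Discussion

#### Weights that arrive in pieces

Algorithm 3.1 needs each weight whole. Suppose instead that each element has a frequency $f_a\in\mathbb Z^c$, initially zero, which a stream changes by positive and negative updates. This is the turnstile model. We take $c$ to be a constant. The case $c=2$, with $f_a=(x_a,y_a)$, compares two streamed weighted sets.

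The final frequencies lie in a set $Q\subseteq\{-M,\dots,M\}^c$ containing $0$. Let $g:Q\to[0,\infty)$ satisfy $g(0)=0$. Write $S^{\rm str}_D(g,n)$ for the number of bits of memory that a one-pass algorithm needs to solve the near/far problem for $\sum_ag(f_a)$, at the worst threshold. Since $g$ is arbitrary, we allow nonuniform algorithms.

Put $\ell_t(w)=\sqrt{g(w)/t+1/n}$. Let $|z|_t$ be the least value of $\sum_i\ell_t(w_i)$ over all representations $z=\sum_i\pm w_i$ with $w_i\in Q$. Define
$$L_D(g,n)=\sup\big\{|w-w'|_t^{-2}\ :\ t>0,\ \ g(w)>Dt,\ \ g(w')\le t\big\}.$$

**Theorem 3.2.** *For every such $g$, every $n$, every $D\ge1$ and every $\delta\in(0,1]$,*

1. *(Sketch)* $\ S^{\rm str}_{(1+\delta)D}(g,n)=O\big((1+L_D(g,n))\,\delta^{-2}\log^5(nM/\delta)\big)$, *using a sketch that is linear modulo an integer.*
2. *(Lower bound)* $\ S^{\rm str}_D(g,n)\ge10^{-4}\,\delta\,L_{(1+\delta)D}(g,n)$.

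No class of functions is excepted, and the theorem gives the space also when it is polynomial in $n$.

#### Sketches of constant size

The sketches used for Jaccard similarity do not grow with the universe. The next theorem says which dissimilarities share this property, and it loses no logarithms.

**Theorem 3.3.** *Let $\Sigma$ be any set, finite or not, and let $\varphi:\Sigma^2\to[0,\infty)$ vanish on the diagonal. Call a map $F$ from $\Sigma$ to a Hilbert space a $C$-embedding if*
$$\varphi(u,v)\le\|F(u)-F(v)\|^2\le C\varphi(u,v)\qquad\text{for all }u,v.$$

1. *If a $C$-embedding exists, then $S_{2C}(\varphi,n)=O(1)$ for all $n$.*
2. *If $S_D(\varphi,n)\le s$ for all $n$, where $s\ge1$, then a $200sD$-embedding exists.*

#### Running time

The unrounded table of the all-default set depends only on the seed and can be computed once. After that, each element in the support of $x$ changes $2kR$ entries, regardless of $K_D$. For a general $\varphi$, evaluating a phase takes time polynomial in $M$. Algorithm 3.2 takes time polynomial in $n$, $M$ and $1/\delta$.

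## 4 Proofs

### 4.1 Two Useful Lemmas

The first lemma drives the sketches and the second drives the lower bounds.

**Lemma 4.1.** *Let $(V,d)$ be a finite metric space, with infinite distances allowed. Let $\rho>0$ and $\beta=\rho^{-1}\ln(8|V|)$. Let $F(p)$ be the unit vector proportional to $(e^{-\beta d(p,z)})_{z\in V}$. Then for all $p,q\in V$,*

1. $\|F(p)-F(q)\|\le4\beta\,d(p,q)$.
2. $\langle F(p),F(q)\rangle\ge0$, *and* $\langle F(p),F(q)\rangle\le1/8$ *if* $d(p,q)\ge\rho$.

**Proof:** Write $d=d(p,q)$. If $2\beta d>1$, part (1) holds because both vectors have unit length. Otherwise, corresponding entries of the unnormalized vectors are within a factor $e^{\beta d}$ of each other, and so are their norms. Corresponding entries of $F(p)$ and $F(q)$ are thus within a factor $e^{2\beta d}$. This gives $\|F(p)-F(q)\|\le e^{2\beta d}-1\le4\beta d$.

For part (2), all entries are nonnegative, and the unnormalized vectors have norm at least $1$. By the triangle inequality their inner product is at most $|V|e^{-\beta d}$. ∎

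For the second lemma, fix a scheme whose left sketches have $s$ bits. Only finitely many inputs will matter, so we may take the seed to range over a finite set. Build a random left input as follows.

- One element is *special*, and we choose its weight.
- There are $N$ *decoys*. Each independently draws a type $i$ from a distribution $\mu$. A fair coin then gives it one of two weights, $p_i$ or $q_i$.
- The weights of the other elements are fixed, or are determined by further independent randomness.
- All elements are relabeled by a uniformly random permutation.

Let $\mathcal P$ consist of the seed and all of this randomness except the decoys' coins. Let $\Psi(p)$ be the vector of square roots of the probabilities of the pair ($\mathcal P$, left sketch) when the special element has weight $p$. By Cauchy–Schwarz, $\|\Psi(p)-\Psi(q)\|$ is at least the total variation distance between the two distributions.

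**Lemma 4.2.** $\displaystyle\sum_i\mu(i)\,\|\Psi(p_i)-\Psi(q_i)\|^2\le\frac{2s}{N+1}$.

**Proof:** Give the special element a random type and coin too. Conditioned on $\mathcal P$ and this extra type, the $N+1$ coins are independent. Their conditional mutual informations with the sketch therefore sum to at most $s$.

Exchanging the types, coins and positions of two of these $N+1$ elements preserves the distribution and does not change the input. So the informations are equal, and each is at most $s/(N+1)$.

We now use the following inequality [6, Lemma 6.2]. If a fair bit selects one of two distributions $P_0,P_1$, then its mutual information with the sample is at least $\frac12\|\sqrt{P_0}-\sqrt{P_1}\|^2$ bits. Apply this to the special coin, which is independent of $\mathcal P$, for each value of its type. Averaging over the type gives the claim. ∎

### 4.2 Proof of Theorem 3.1

**Part (1).** For a cell $e=(u,v)$, put $G_t(e)=F_t(u)-F_t(v)$. Since $u$ and $v$ are joined by an edge, Lemma 4.1 gives
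$$\|G_t(e)\|^2\le16\beta^2\Big(\frac{\varphi(e)}t+\frac1n\Big).\tag{1}$$
We claim that these vectors also separate expensive cells from cheap ones:
$$\varphi(e)>Dt\ \text{ and }\ \varphi(e')\le t\quad\Longrightarrow\quad\|G_t(e)-G_t(e')\|\ge3/4.\tag{2}$$

By the definition of $K_D$, every such pair has $\Delta_t(e,e')\ge\rho$. We also have $d_t(u,v)\ge\rho$. Otherwise the last edge $(u'',v)$ of a shortest path from $u$ to $v$ has length less than $\rho\le1$, so $\varphi(u'',v)<t$. But $\Delta_t(e,(u'',v))=d_t(u,u'')<\rho$, which is a contradiction.

Write $e'=(u',v')$, and suppose that $d_t(u,u')\ge\rho$. By Lemma 4.1,
$$\langle F_t(u),G_t(e)-G_t(e')\rangle=1-\langle F_t(u),F_t(v)\rangle-\langle F_t(u),F_t(u')\rangle+\langle F_t(u),F_t(v')\rangle\ge\tfrac34.$$
If instead $d_t(v,v')\ge\rho$, take the inner product with $-F_t(v)$. This proves (2).

*Expected scores.* Write $e_a=(x_a,y_a)$ and fix $h$. Ignore the rounding to multiples of $1/256$, which changes each score by less than $0.03$. Consider one term in the score of a token $\tau=(a,i)$ and a cell $e$. Given the buckets, this term is $\cos2\pi Z$, where $Z$ is a centered Gaussian of variance
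$$\sigma^2=\|G_{t_\tau}(e_a)-G_{t_\tau}(e)\|^2+\sum_{\tau'}\|G_{t_{\tau'}}(e_{a'})\|^2.$$
The sum is over the other tokens $\tau'=(a',i')$ in the same bucket. The term has conditional mean $e^{-2\pi^2\sigma^2}$.

The rows are independent. By Hoeffding's inequality and a union bound over at most $2knM^2$ scores, a suitable $R=O(\log(nM/\delta))$ puts every score within $0.3$ of its mean with probability at least $0.99$. We assume that this event holds. Recall that $w_a=k\varphi(e_a)/r$.

*Far pairs.* Suppose that $\Phi(x,y)>(1+\delta)Dr$. If $\varphi(e_a)>Dt_\tau$, then by (2) every score of $\tau$ has mean at most $e^{-9\pi^2/8}<0.01$. So $\tau$ is flagged.

These tokens form the rounding of the vector with entries $\min(w_a/D,2k)$. Their number has some mean $m\ge(1+\delta)k$ and variance at most $m$. By Chebyshev's inequality, it is at most $(1+\delta/2)k$ with probability at most
$$\frac m{(m-(1+\delta/2)k)^2}\le\frac8{\delta^2k}\le0.08.$$

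*Near pairs.* Suppose that $\Phi(x,y)\le r$, so that $\sum_aw_a\le k$. By (1), the total noise is
$$\mathcal E=\sum_{\tau=(a,i)}\|G_{t_\tau}(e_a)\|^2\le16\beta^2\Big(\sum_a\frac{w_a}{h(a)}+k(1+\ln2k)+2k\Big).$$
With probability at least $0.95$, every $h(a)$ is at least $1/(20n)$. The integral of $1/h$ from $1/(20n)$ to $1$ is $\ln(20n)$. By Markov's inequality, we therefore have $\sum_aw_a/h(a)\le20k\ln(20n)$ with probability at least $0.9$. Choose $B=O(\beta^2k\log(nk))$ so that $B\ge200\,\mathcal E$ on this event.

If $\varphi(e_a)\le t_\tau$, the true cell $e_a$ is among those tried for $\tau$. Its score has mean at least $1-2\pi^2\mathcal E/B\ge0.9$, so $\tau$ is not flagged. Hence all flagged tokens belong to the rounding of $w$. By Chebyshev's inequality, that rounding has more than $(1+\delta/2)k$ members with probability at most $0.04$.

In both cases the answer is correct with probability at least $0.85$. The sketch has $8BR$ bits, and $\beta^2=(1+K_D)\ln^2(16M)$. This proves part (1).

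**Part (2).** Take cells $e=(u,v)$ and $e'=(u',v')$ with $\varphi(e)>(1+\delta)Dt$ and $\varphi(e')\le t$. Put $\Delta=\Delta_t(e,e')$. Fix an $s$-bit scheme for factor $D$ and threshold $r=(1+\delta)t$. We will hide one element, lying in cell $e$ or $e'$, among cheap decoys.

Suppose that $u\ne u'$. Take a shortest path
$$u=u_0,\ v_1,\ u_1,\ \dots,\ v_m,\ u_m=u',$$
and let $\ell_i$ be the total length of its two edges at $v_i$. Then $\sum_i\ell_i\le\Delta$. Put
$$Z=\sum_i\frac1{\ell_i},\qquad\mu(i)=\frac1{Z\ell_i},\qquad N=\Big\lfloor\frac{\delta Z}{100\Delta}\Big\rfloor.$$
Use $N$ decoys with types drawn from $\mu$. A decoy of type $i$ has right weight $v_i$, and its coin chooses its left weight from $u_{i-1}$ and $u_i$.

These decoys fit both budgets. Since $\ell_i^2\ge1/n$, we have $Z\le n\Delta$ and so $N\le n/100$. A decoy of type $i$ costs at most $t\ell_i^2$, so their expected total cost is at most
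$$Nt\sum_i\mu(i)\ell_i^2\le Nt\Delta/Z\le\delta t/100.$$

If $v\ne v'$, add a second family of decoys in the same way, with left and right exchanged. Put all unused elements in cell $(0,0)$. Let $\mathcal P$ contain the seed, the permutation and the types in both families.

By the triangle inequality, Cauchy–Schwarz and Lemma 4.2,
$$\|\Psi(u)-\Psi(u')\|^2\le\Big(\sum_i\frac1{\mu(i)}\Big)\frac{2s}{N+1}\le Z\Delta\cdot\frac{200s\Delta}{\delta Z}=\frac{200s\Delta^2}\delta.\tag{3}$$
The same bound holds for the right sketch and the weights $v,v'$.

Given $\mathcal P$, the two sketches depend on disjoint sets of coins and are independent. So we may change the special element from $e$ to $e'$ one side at a time. In all, this moves the joint distribution of $\mathcal P$ and the two sketches by at most $2\Delta\sqrt{200s/\delta}$ in total variation.

With cell $e$ the pair is always far. With cell $e'$ it is near with probability at least $0.98$, by Markov's inequality. The variation distance is therefore at least $1/3-0.02>0.3$. It follows that $s\ge10^{-4}\delta\Delta^{-2}$. Taking the supremum over $e,e',t$ completes the proof. ∎

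### 4.3 Proof of Theorem 3.2

**Part (1).** We replace the Gaussian phases by linear ones. Put $P=(n+3)M$, $V=\mathbb Z_P^c$ and $\rho=(1+L_D)^{-1/2}$. Let $d_t$ be the shortest-path metric on $V$ in which a step $\pm w$, for $w\in Q$, has length $\ell_t(w)$.

A path of length less than $1$ has fewer than $\sqrt n$ steps. If it joins two points of $Q$ modulo $P$, then by the choice of $P$ it joins them over the integers. Hence $g(w)>Dt$ and $g(w')\le t$ imply
$$d_t(w,w')\ge\min(1,|w-w'|_t)\ge\rho.$$

Take $F_t$ and $\beta$ from Lemma 4.1, and let $\chi_t(z)=\langle F_t(0),F_t(z)\rangle$. The metric is invariant under translation, so $\chi_t$ is the autocorrelation of the unit vector $F_t(0)$. Its Fourier coefficients are therefore nonnegative and sum to $1$. In other words, there is a random $\omega\in\mathbb Z_P^c$ such that
$$\mathbf E\,\exp\big(2\pi\sqrt{-1}\,\langle\omega,z\rangle/P\big)=\chi_t(z)\qquad\text{for all }z.$$
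By Lemma 4.1, $0\le\chi_t\le1$. Moreover,
$$1-\chi_t(w)\le8\beta^2\ell_t(w)^2\quad\text{for }w\in Q,\tag{4}$$
$$\chi_t(w-w')\le1/8\quad\text{if }g(w)>Dt\text{ and }g(w')\le t.\tag{5}$$

Use the tokens and buckets of Section 3.2. For each row $j$ and token $\tau$, draw an independent $\omega_{j,\tau}$ at scale $t_\tau$. A bucket stores the sum of $\langle\omega_{j,\tau},f_a\rangle$ modulo $P$ over its tokens $\tau=(a,i)$. This sum can be maintained under updates. For each $w\in Q$ with $g(w)\le t_\tau$, the score is
$$\frac1R\sum_j\cos\frac{2\pi}P\big(A[j,b_j(\tau)]-\langle\omega_{j,\tau},w\rangle\big).$$
Tokens are flagged and counted as before.

Given the buckets, one term of the score has mean
$$\chi_{t_\tau}(f_a-w)\prod_{\tau'}\chi_{t_{\tau'}}(f_{a'}),$$
where the product is over the other tokens in the bucket. If $g(f_a)>Dt_\tau$, this is at most $1/8$ by (5). If $w=f_a$, it is at least $1-\sum_{\tau'}(1-\chi_{t_{\tau'}}(f_{a'}))$, and (4) bounds this noise just as (1) did. The rest of the analysis in Section 4.2 applies unchanged. Each bucket now takes $O(\log(nM))$ bits, and $\beta^2=O((1+L_D)\log^2(nM))$.

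It remains to store the seed, for which we use Newman's argument [26]. The output depends only on the seed and the final frequencies. It is correct with probability at least $0.85$ for each of at most $|Q|^n$ inputs. By Hoeffding's inequality and a union bound, there is a fixed list of $O(n\log M)$ seeds of which at least two thirds are correct for each input. The algorithm stores a random index into this list.

**Part (2).** Suppose that $g(w)>(1+\delta)Dt$ and $g(w')\le t$, and put $\Delta=|w-w'|_t$. An optimal representation gives points $w=u_0,\dots,u_m=w'$ with $u_i-u_{i-1}=\pm w_i$. Put $\ell_i=\ell_t(w_i)$, and define $\mu$ and $N$ as in Section 4.2.

The first half of the stream gives the special element frequency $w$ or $w'$. It gives each decoy of type $i$ frequency $u_{i-1}$ or $u_i$, according to its coin. The second half subtracts $u_{i-1}$ from such a decoy if $u_i-u_{i-1}=w_i$, and subtracts $u_i$ otherwise. The decoy ends at $0$ or $w_i$, so it costs at most $t\ell_i^2$.

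The second half is determined by $\mathcal P$. Treating the memory after the first half as the left sketch, we obtain (3) and conclude as before. ∎

### 4.4 Proof of Theorem 3.3

**Part (1).** For each element $a$, take an independent centered Gaussian process $\theta_a$ on $\Sigma$ with covariance $\langle F(u),F(v)\rangle/(20Cr)$. Store $\sum_a\theta_a(x_a)$ modulo $1$, to eight bits. Up to an error of $0.03$, the cosine of $2\pi$ times the difference of two such values has mean
$$\exp\Big(-\frac{\pi^2}{10Cr}\sum_a\|F(x_a)-F(y_a)\|^2\Big).$$
This exceeds $0.37$ if $\Phi(x,y)\le r$, and it is below $0.14$ if $\Phi(x,y)>2Cr$. A constant number of repetitions separates the two cases.

**Part (2).** Put $C=200sD$. First let $\Sigma$ be finite, and suppose that there is no $C$-embedding.

The matrices $(\|F(u)-F(v)\|^2)_{u,v}$ form a closed convex cone. It is disjoint from the compact box of matrices lying entrywise between $\varphi$ and $C\varphi$. So some linear functional is nonpositive on the cone and positive on the box. Let $\lambda$ and $\nu$ be its positive and negative parts. Then $\sum\lambda\varphi>C\sum\nu\varphi$, and every map $F$ into a Hilbert space satisfies
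$$\sum_{u,v}\lambda(u,v)\|F(u)-F(v)\|^2\le\sum_{u,v}\nu(u,v)\|F(u)-F(v)\|^2.\tag{6}$$

Replace $\lambda$ by the average of itself and its transpose. Then scale both $\lambda$ and $\nu$ so that $\lambda$ is a probability distribution. Inequality (6) still holds, and
$$\bar\varphi:=\sum\lambda\varphi>\frac C2\sum\nu\varphi.$$
In particular $\lambda$ has mass off the diagonal. Applying (6) to an injective $F$ shows that $|\nu|:=\sum\nu$ is positive.

Take $m$ special elements, with independent pairs $(X_j,Y_j)$ drawn from $\lambda$. Add
$$N=\lfloor m|\nu|C/(8D)\rfloor$$
decoys with types $(u,v)$ drawn from $\nu/|\nu|$. Such a decoy has right weight $v$, and its coin chooses its left weight from $u$ and $v$. Fix an $s$-bit scheme for $n=m+N$ and $r=m\bar\varphi/(2D)$.

Give the special elements right weights $Y$. The decoys have expected total cost less than $r/2$, while $\sum_j\varphi(X_j,Y_j)$ has mean $2Dr$. So with probability tending to $1$ as $m\to\infty$, left weights $Y$ give a near pair and left weights $X$ give a far pair.

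Let $\mathcal P$ contain the seed, the permutation and the decoy types. For $z\in\Sigma^m$, let $\Psi(z)$ be the square-root vector of ($\mathcal P$, left sketch) when the special elements have left weights $z$. The right sketch is determined by $\mathcal P$ and $Y$. Correctness therefore gives $\mathbf E\|\Psi(X)-\Psi(Y)\|\ge0.3$ for large $m$, and so
$$\mathbf E\|\Psi(X)-\Psi(Y)\|^2\ge0.09.\tag{7}$$

Enflo's inequality [13] states that a map $f$ from $\{\pm1\}^m$ to a Hilbert space satisfies
$$\mathbf E\|f(\epsilon)-f(-\epsilon)\|^2\le\sum_j\mathbf E\|f(\epsilon)-f(\epsilon^{(j)})\|^2,$$
where $\epsilon$ is uniform and $\epsilon^{(j)}$ has coordinate $j$ flipped. Apply it to $\Psi$ on the cube $\prod_j\{X_j,Y_j\}$. As $\lambda$ is symmetric, we get
$$\mathbf E\|\Psi(X)-\Psi(Y)\|^2\le\sum_j\mathbf E\|\Psi(X)-\Psi(X^{(j)})\|^2,$$
where $X^{(j)}$ is $X$ with $X_j$ replaced by $Y_j$.

Fix the coordinates of $X$ other than $j$, and regard $\Psi$ as a function of coordinate $j$. By (6) and then Lemma 4.2, the $j$th term is at most $2s|\nu|/(N+1)$. The whole sum is therefore at most $16sD/C=0.08$, contradicting (7).

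For infinite $\Sigma$, consider the compact product $\prod_{u,v}[\varphi(u,v),C\varphi(u,v)]$. For each finite subset of $\Sigma$, the members that restrict to squared Euclidean distances on it form a closed set. By the finite case, these closed sets have the finite intersection property. A common member is a squared Hilbert distance on all of $\Sigma$, since all its finite Gram matrices about a base point are positive semidefinite. ∎

## 5 Worked Examples

**Square roots that satisfy the triangle inequality.** Suppose that $\varphi$ is symmetric and $\sqrt\varphi$ satisfies the triangle inequality. Summing along shortest paths gives
$$\sqrt{\varphi(e)}\le\sqrt{\varphi(e')}+2\sqrt t\,\Delta_t(e,e'),$$
and hence $K_D\le4/(\sqrt D-1)^2$ for $D>1$. Every such measure thus has a $(1+\varepsilon)$-factor sketch of $O(\varepsilon^{-4}\log^4(nM/\varepsilon))$ bits. This covers every metric on the weights, and the square of every metric. It also covers $\max(u,v)$, which together with $|u-v|$ gives the weighted Jaccard distance.

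**Weighted intersection.** For $\varphi=\min$, the left vertices $1$ and $0$ are joined through the right vertex $0$ by two edges of cost zero. The cells $(1,1)$ and $(0,1)$ then give $K_D=n/4$ for every $D$. This recovers the familiar linear lower bound for approximating the Jaccard numerator alone.

**Streams.** Suppose that $g$ is even on $\mathbb Z$ and $\sqrt g$ is subadditive. Then $L_D\le(\sqrt D-1)^{-2}$ for $D>1$. This includes the tractable nearly periodic function of [8], whose value at $w\neq0$ is the reciprocal of the largest power of two dividing $w$.

In contrast, take $g(u,v)=(\sqrt u-\sqrt v)^2$ on $\{0,\dots,M\}^2$. The identity $(1,0)=(M,M-1)-(M-1,M-1)$ gives $L_D=\Omega(\min(n,M/D))$. This is the obstacle found in [16].

**Kullback–Leibler divergence.** Let $\Sigma=\{1,\dots,M\}$, with $1$ as the default weight, as for counts with add-one smoothing. Let
$$\varphi(u,v)=u\ln(u/v)-u+v,$$
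so that $\Phi$ is the Kullback–Leibler divergence in its form for unnormalized vectors. Here the exponent of the sketch size depends on the approximation factor.

**Corollary 5.1.** *For each fixed $D>1$, $S_D(\varphi,n)$ equals $\min(n,M^{1/D})$ up to factors polylogarithmic in $nM$.*

**Proof:** We may assume that $M$ is large. We show that
$$\Omega\big(\min(M^{1/D},\,n/\ln^2M)\big)\le K_D\le\min\big(n,\,M^{1/D}\ln^8M\big),$$
uniformly for $D$ in any compact subinterval of $(1,\infty)$. Theorem 3.1 with $\delta=1/\ln M$ then gives the result.

For the lower bound, put $v'=\lceil3M^{1-1/D}\rceil$ and $t=M\ln(M/v')\ge M$. Then $\varphi(M,v')\le t$ and
$$\varphi(M,1)>M(\ln M-1)\ge Dt.$$
We walk from the right vertex $1$ to the right vertex $v'$ by doubling, with a shorter last step if needed. A step from $z$ to $z'\in(z,2z]$ uses the edges $(z,z)$ and $(z,z')$, which cost $0$ and at most $z$. The total length is $O(\sqrt{v'/M}+\ln M/\sqrt n)$, as required.

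For the upper bound, put $\eta=M^{-1/(2D)}/\ln^3M$. Suppose for a contradiction that $\varphi(e)>Dt$, $\varphi(e')\le t$ and $\Delta_t(e,e')\le\eta/\ln M$. Write $e=(p^2,q^2)$, $e'=(p'^2,q'^2)$ and $H=|p-q|$. In these variables,
$$\varphi=2p^2\ln(p/q)-p^2+q^2,\qquad H^2\le\varphi(e)\le O(H^2\ln M).$$
The first inequality follows from $\ln z\ge1-1/z$. The second follows from $\ln z\le z-1$ when $p/q\in[1/2,2]$, and from $p^2/q^2\le M$ otherwise.

Applying the first inequality to each edge of a shortest path shows that $|p-p'|$ and $|q-q'|$ are at most $\sqrt t\,\Delta_t(e,e')$. By the second inequality, this is at most $\eta H$. Since $\varphi$ is homogeneous, we may rescale so that $\max(p,q)=1$. There are two cases.

*Case 1: $q\ge\eta\ln^2M$.* The partial derivatives of $\varphi$ are $4p\ln(p/q)$ and $2(q^2-p^2)/q$. On the segment from $(p,q)$ to $(p',q')$, they are $O(H\ln M)$ and $O(H/(\eta\ln^2M))$. Hence $|\varphi(e)-\varphi(e')|=o(H^2)=o(\varphi(e))$.

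*Case 2: $q<\eta\ln^2M$.* Then $p=1$ and $\varphi(e)\le\ln M$. Also $p'\ge1-\eta$ and $q'\le2\eta\ln^2M$, so
$$\varphi(e')\ge(1-2\eta)\Big(\frac{\ln M}D+2\ln\ln M-O(1)\Big)>\frac{\ln M}D.$$

Both cases contradict $\varphi(e)>D\varphi(e')$. ∎

## 6 Conclusions

We have shown that one shortest-path quantity governs the sketch size of every decomposable measure on weighted sets. A sketch of nearly that size comes from randomly rounding the costs and testing the resulting tokens. The same argument gives the space of decomposable sums in turnstile streams, and constant-size sketches correspond exactly to Hilbert embeddings.

Three questions remain. Our bounds are a polynomial in $1/\delta$ apart, so they do not determine the best size at very high accuracy. The streaming lower bound uses deletions, and does not cover streams of insertions alone. Finally, for a cost function given by a short formula, it would be useful to know when the phases can be evaluated in time polylogarithmic in $M$.

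## References

[1] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225, 2015.

[2] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1), 1999.

[3] A. Andoni, T. S. Jayram, and M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. In *SODA*, 2010.

[4] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[5] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In *STOC*, 2015. arXiv:1411.2577.

[6] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

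[7] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52, 1985.

[8] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In *PODS*, 2016. arXiv:1601.07473.

[9] V. Braverman and R. Ostrovsky. Zero-one frequency laws. In *STOC*, 2010.

[10] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[11] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[12] T. Christiani. DartMinHash: Fast sketching for weighted sets. arXiv:2005.11547, 2020.

[13] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 8, 1969.

[14] B. Ghazi, P. Kamath, and M. Sudan. Communication complexity of permutation-invariant functions. In *SODA*, 2016. arXiv:1506.00273.

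[15] S. Guha and P. Indyk. Characterizing sketchable distances. Problem 5 in the *List of Open Problems in Sublinear Algorithms*, 2006.

[16] S. Guha, P. Indyk, and A. McGregor. Sketching information divergences. *Machine Learning*, 72, 2008.

[17] B. Haeupler, M. Manasse, and K. Talwar. Consistent weighted sampling made fast, small, and easy. arXiv:1410.4266, 2014.

[18] Y. Huang and Z. Ye. Quantum advantage of permutation-invariant functions in communication complexity. arXiv:2609.40116, 2026.

[19] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[20] S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. In *ICDM*, 2010.

[21] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.

[22] S. Khot and A. Naor. The Andoni–Krauthgamer–Razenshteyn characterization of sketchable norms fails for sketchable metrics. In *SODA*, 2019.

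[23] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

[24] M. Manasse, F. McSherry, and K. Talwar. Consistent weighted sampling. Technical Report MSR-TR-2010-73, 2010.

[25] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[26] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 39(2), 1991.

[27] S. Pettie and D. Wang. Sketching, moment estimation, and the Lévy–Khintchine representation theorem. In *ITCS*, 2025.
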